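\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand\ang[1]{\langle #1 \rangle}
\newcommand\norm[1]{\| #1 \|}

\title{Optimal consumption on the boundary of the positive cone\\ for the spatial AK model on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the spatial AK growth model on the circle, with heterogeneous technology and population, under the pointwise constraint that capital be non-negative. The explicit consumption rule known for this model can violate the constraint. We describe the true optimum for risk aversion $\gamma\neq1$, under the usual lower bound on the discount rate, from every non-zero initial capital with finite value. If $\gamma\geq 1/2$, then after any fixed positive time optimal consumption is comparable at every location to the explicit rule, and capital vanishes at a bounded number of points. Both bounds are independent of the initial capital. The zeros lie on curves, and consumption there equals the diffusive inflow of capital. If $\gamma<1/2$, there are finitely many zeros outside a set of times of Hausdorff dimension less than $1/2$. In both cases consumption is continuous at positive times, and normalized optimal capital is attracted by a compact set of finite fractal dimension. Examples show that the number of zeros and this dimension can be arbitrarily large when capital mobility is small.
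\end{abstract}

\noindent\textbf{AMS}: 49K20, 49N60, 35R35, 37L30, 91B62

\section{Introduction}
In a spatial growth model the non-negativity of capital is a separate state constraint at each location. A standard approach replaces these constraints by a single aggregate one, solves the relaxed problem explicitly, and then checks the sign of the solution. When the check fails, this approach does not tell us what the optimal economy looks like.

We consider the model of \cite{BCF}, in the heterogeneous form of \cite{BFFG}. Capital on the circle $S^1$ evolves according to
\begin{equation}\label{eq:state}
\partial_tK=\sigma\,\partial_\theta^2K+A(\theta)K-\eta(\theta)C,\qquad K(0,\cdot)=K_0,
\end{equation}
and a planner chooses consumption $C\geq0$ to maximize
\begin{equation}\label{eq:J}
J(C)=\int_0^\infty e^{-\rho t}\int_{S^1}\frac{C(t,\theta)^{1-\gamma}}{1-\gamma}\,\eta(\theta)^q\,d\theta\,dt
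\end{equation}
subject to $K\geq0$. Let $\lambda_0$ and $b_0>0$ be the principal eigenvalue and eigenfunction of $L=\sigma\partial_\theta^2+A$, and assume that $\delta:=(\rho-\lambda_0(1-\gamma))/\gamma$ is positive. Under the relaxed constraint $\ang{K(t),b_0}:=\int K(t,\theta)b_0(\theta)\,d\theta\geq0$, the optimal feedback is
\begin{equation}\label{eq:explicit}
C^*(t,\theta)=\frac{\delta\,\eta(\theta)^{\frac{q-1}{\gamma}}\,b_0(\theta)^{-\frac1\gamma}}{\int_{S^1}\eta^{\frac{q+\gamma-1}{\gamma}}\,b_0^{\frac{\gamma-1}{\gamma}}}\;\ang{K(t),b_0}.
\end{equation}
We call it the \emph{explicit rule}. See \cite{Ballestra} for a derivation by the maximum principle in the homogeneous case, and \cite{survey} for a survey.

Calvia, Federico and Gozzi \cite[Corollary 5.14]{CFG} give conditions under which the explicit rule is admissible for initial data near a steady state. Ricci \cite{Ricci} proves that, for all parameters, it drives some non-negative initial data out of the positive cone. He asks for the optimal consumption in at least one such case, and points to the limit of small $\sigma$ as a direction for further study. For the constrained problem, Boucekkine, Camacho and Ruan \cite{BCR} derive necessary conditions and obtain uniqueness and non-existence results for optimal paths with positive capital. On finite networks, \cite{networks} proves existence of an optimum and gives a feedback formula in the interior of the positive orthant. To our knowledge, the behaviour of the optimum of \eqref{eq:state}--\eqref{eq:J} on the boundary of the cone has not been described. Can a whole region be left without capital? Does consumption vanish where capital does? What remains of long-run convergence?

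In this work we address these questions for $\gamma\neq1$, continuous positive $A$ and $\eta$, and every $K_0\not\equiv0$ with finite value. The last condition is automatic if $\gamma<1$, and it holds for $\gamma>1$ if $K_0$ is bounded away from zero. We prove three results.
\begin{enumerate}
\item If $\gamma\geq1/2$, the explicit rule is correct up to a bounded factor, even when it is inadmissible. For each $\tau>0$, optimal consumption satisfies
\[
\kappa_\tau\ang{K(t),b_0}\leq C(t,\theta)\leq\Lambda\ang{K(t),b_0}\qquad(t\geq\tau,\ \theta\in S^1),
\]
with positive constants independent of $K_0$ (Theorem \ref{thm:cons}).
\item If $\gamma\geq1/2$, at every time $t\geq\tau$ optimal capital has at most $N_\tau$ zeros, with $N_\tau$ independent of $K_0$. They lie on curves, and marginal utility is a multiple of the one behind \eqref{eq:explicit} plus a potential carried by these curves (Theorem \ref{thm:zeros}). For $\gamma<1/2$ we prove positivity of consumption and finiteness of the zero set only outside a set of times of Hausdorff dimension at most $(1-2\gamma)/(2-2\gamma)$.
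\item For every $\gamma\neq1$ and every $\delta>0$, all normalized optimal paths $K(t)/\ang{K(t),b_0}$ approach one compact invariant set of finite fractal dimension, uniformly in $K_0$ (Theorem \ref{thm:attr}).
\end{enumerate}
We also give optimal paths with a binding constraint in closed form, which answers the question of \cite{Ricci}.

The main difficulty is that the multiplier of the constraint is a priori only a measure. The shadow price could then be unbounded, so that consumption vanishes, and the utility is singular exactly there. For quadratic costs, square-integrability of the time derivative of the optimal control goes back to Lasiecka \cite{Lasiecka}; see Christof and Vexler \cite{CV} for pointwise state constraints. We prove an estimate of this kind for a negative power of the price, and turn it into a pointwise bound. Our starting point is the monotone quantity of Cass--Shell and Rockafellar \cite{CS,Rock}. The bound on the dimension uses the method of short trajectories \cite{MP}. The existence and duality arguments are of a standard type. We include them because we need bounds that do not depend on $K_0$.

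Section \ref{sec:problem} sets up the problem and its dual. Section \ref{sec:boundary} treats consumption and the zeros of capital, and Section \ref{sec:long} the long run. Section \ref{sec:examples} contains the examples, and Section \ref{sec:concl} lists what remains open.

\section{The Optimal Control Problem}\label{sec:problem}

\subsection{Preliminaries}
Let $S^1=\RR/\mathbb{Z}$ with distance $d$, let $E=L^2(S^1)$, and let $E^+$ be its positive cone. Throughout the paper $A$ and $\eta$ are continuous and strictly positive, and
\[
\sigma>0,\qquad q\geq0,\qquad \gamma\in(0,\infty)\setminus\{1\},\qquad\rho>0,\qquad\delta>0 .
\]
The letters $\Lambda$ and $\kappa$ denote positive constants that depend only on these data and may change from line to line. A subscript $\tau$ allows a further dependence on $\tau$. In the proofs we take $\tau\in(0,1]$.

We normalize $b_0\in C^2(S^1)$ so that $dm=b_0^2\,d\theta$ is a probability measure, and write $(\cdot,\cdot)$ and $\norm{\cdot}_2$ for the inner product and norm of $L^2(m)$. The operator
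\[
\cL v:=b_0^{-1}(L-\lambda_0)(b_0v)=\sigma b_0^{-2}(b_0^2v')'
\]
generates a symmetric Markov semigroup $P_t$ on $L^2(m)$. If $\Gamma_t$ is the kernel of $e^{tL}$, the kernel of $P_t$ with respect to $m$ is
\[
G_t(x,y)=\frac{e^{-\lambda_0t}\,\Gamma_t(x,y)}{b_0(x)b_0(y)} .
\]
We set $G_\infty\equiv1$ and $P_\infty v=\int v\,dm$. By the spectral gap, $G$ is continuous on $(0,\infty]\times S^1\times S^1$. The kernel $\Gamma_t$ lies between $e^{t\min A}$ and $e^{t\max A}$ times the periodic heat kernel. Together with the semigroup property, this gives
\begin{equation}\label{eq:kernel}
e^{-\Lambda/\min(t,1)}\leq G_t(x,y)\leq\Lambda(1+t^{-1/2}),\qquad\int G_t(x,y)\,d(x,y)^{1/2}\,dm(y)\leq\Lambda t^{1/4}.
\end{equation}

Let $\cW(a,b)=H^1(a,b;L^2(S^1))\cap L^2(a,b;H^2(S^1))$. This space embeds in $C([a,b];H^1(S^1))$, and compactly in $C([a,b]\times S^1)$. We use the standard interior estimate: if $v,g\in L^2((a,b)\times S^1)$ and $\partial_tv-\cL v=g$ in distributions, then for $a<a'<b$
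\begin{equation}\label{eq:parab}
\norm{v}_{\cW(a',b)}\leq\Lambda_{a,a',b}\big(\norm{v}_{L^2((a,b)\times S^1)}+\norm{g}_{L^2((a,b)\times S^1)}\big).
\end{equation}

\subsection{The planner control problem}
Given $K_0\in E^+$, a control $C\in L^1_{loc}([0,\infty);E^+)$ is \emph{admissible} if the mild solution of \eqref{eq:state} stays in $E^+$. We study the problem
\begin{equation}\tag{P}\label{eq:P}
V(K_0):=\sup\{J(C)\,:\,C\text{ admissible for }K_0\}
\end{equation}
on the set
\[
\mathcal D:=\{K_0\in E^+\setminus\{0\}\,:\,V(K_0)>-\infty\}.
\]

Introduce the variables
\[
k=e^{-\lambda_0t}\frac{K}{b_0},\qquad u=e^{-\lambda_0t}\frac{\eta C}{b_0},\qquad f(t,x)=e^{-\delta t}\varphi(x),\qquad\varphi=\big(\eta^{q+\gamma-1}b_0^{-1-\gamma}\big)^{1/\gamma}.
\]
The state equation and the objective become
\[
\partial_tk=\cL k-u,\qquad J(u)=\int_0^\infty\!\!\int\frac{f^\gamma u^{1-\gamma}}{1-\gamma}\,dm\,dt .
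\]
Put $M(t)=\int k(t)\,dm=e^{-\lambda_0t}\ang{K(t),b_0}$. The explicit rule reads $u=\delta\varphi M/\int\varphi\,dm$. If $\gamma<1$, then $\mathcal D=E^+\setminus\{0\}$. If $k_0\geq\varepsilon>0$, the control $u=\varepsilon\delta e^{-\delta t}$ shows that $K_0\in\mathcal D$ for every $\gamma$.

Every admissible $u$ satisfies
\begin{equation}\label{eq:feas}
\cG u(s,y):=\int_0^sP_{s-t}u(t)(y)\,dt\leq P_sk_0(y)\qquad\text{for all }(s,y)\in(0,\infty]\times S^1 .
\end{equation}
Indeed, for finite $s$ this holds for almost every $y$, and in $y$ the left side is lower semicontinuous and the right side is continuous. Integrating in $y$ and letting $s\to\infty$ gives the case $s=\infty$.

\subsection{The dual control problem}
Let $\mu$ be a non-negative measure on $(0,\infty]\times S^1$ that is finite on $(t,\infty]\times S^1$ for every $t>0$. Its \emph{price} and \emph{demand} are
\begin{equation}\label{eq:price}
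p(t,x)=\int_{\{s>t\}}G_{s-t}(x,y)\,\mu(ds,dy),\qquad u=fp^{-1/\gamma}.
\end{equation}
The function $p$ is lower semicontinuous and satisfies $p(t)\geq P_hp(t+h)$. Its mean
\[
\bar p(t):=\int p(t)\,dm=\mu((t,\infty]\times S^1)
\]
is non-increasing. By \eqref{eq:kernel}, $p(t,x)\geq\kappa\bar p(t+1)$. By Jensen's inequality, $\int u(r)\,dm\geq\kappa e^{-\delta r}\bar p(t+1)^{-1/\gamma}$ for $r\geq t+1$. Hence
\begin{equation}\label{eq:sup}
\sup_xu(t,x)\leq\Lambda\int_{t+1}^{t+2}\!\!\int u\,dm\,dr .
\end{equation}

We will also use that
\begin{equation}\label{eq:vague}
\mu_n\to\mu\text{ vaguely on }(0,\infty]\times S^1\quad\Longrightarrow\quad p_n\to p\text{ in }L^1_{loc}((0,\infty)\times S^1).
\end{equation}
To see this, multiply the kernel in \eqref{eq:price} by a continuous cutoff that vanishes for $s-t\leq\varepsilon$ and equals $1$ for $s-t\geq2\varepsilon$. The truncated prices converge pointwise and boundedly for $t\geq\tau$. The truncation changes $p_n$ by at most $2\varepsilon\bar p_n(\tau)$ in $L^1((\tau,\infty)\times S^1,dt\,dm)$, and likewise for $p$.

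\begin{defi}
An \emph{extremal} is a triple $e=(k,u,\mu)$, with $\mu$ and $u$ as in \eqref{eq:price}, such that:
\begin{enumerate}[(a)]
\item $k$ is continuous and non-negative on $(0,\infty)\times S^1$, and
\[
k(s,y)=P_{s-t}k(t)(y)-\int_t^sP_{s-r}u(r)(y)\,dr\qquad(0<t<s<\infty,\ y\in S^1);
\]
\item $\int k\,d\mu=0$, where $k(\infty,\cdot):=\lim_{t\to\infty}M(t)$.
\end{enumerate}
It \emph{starts from} $k_0\in E^+$ if the identity in (a) also holds for $t=0$ with $k(0)=k_0$. We denote by $\cE$ the set of extremals with $M(0+)=1$.
\end{defi}

The identity in (a) extends to $s=\infty$ by integration. Since $p<\infty$ almost everywhere, we have $u>0$ almost everywhere and $M(t)>0$. For $h>0$ the functions
\begin{equation}\label{eq:shift}
\frac{k(h+\cdot)}{M(h)},\qquad\frac{u(h+\cdot)}{M(h)},\qquad\big(e^{\delta h}M(h)\big)^\gamma\,p(h+\cdot)
\end{equation}
are the capital, demand and price of an element of $\cE$, which we call $T_he$. Clearly $T_{h+h'}=T_hT_{h'}$.

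\begin{lem}\label{lem:budget}
\begin{enumerate}[(i)]
\item For two extremals $e,\tilde e$ and $t>0$,
\[
\int_t^\infty(p(r),\tilde u(r))\,dr\leq(p(t),\tilde k(t))<\infty,
\]
with equality if $\tilde e=e$.
\item If $e$ starts from $k_0$ and $\int P_sk_0\,d\mu<\infty$, then $J(u)$ is finite and $u$ is optimal for $k_0$.
\end{enumerate}
\end{lem}
\begin{proof}
Integrating the identity (a) for $\tilde e$ against $\mu$ gives
\[
(p(t),\tilde k(t))=\int_{\{s>t\}}\tilde k\,d\mu+\int_t^\infty(p(r),\tilde u(r))\,dr,
\]
which proves (i). For (ii), let $u'$ be admissible. By \eqref{eq:feas} and (b),
\[
\iint pu'\,dm\,dt=\int\cG u'\,d\mu\leq\int P_sk_0\,d\mu=\int\cG u\,d\mu=\iint pu\,dm\,dt=(1-\gamma)J(u).
\]
Since $p=f^\gamma u^{-\gamma}$, concavity gives $J(u')\leq J(u)+\iint p(u'-u)\,dm\,dt\leq J(u)$.
\end{proof}

\begin{lem}\label{lem:apriori}
Every $e\in\cE$ satisfies, for $t>0$:
\begin{enumerate}[(i)]
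\item $u(t,\cdot)\leq\Lambda M(t)$, \ $e^{-\Lambda t}\leq M(t)\leq1$, \ and \ $p(t,\cdot)\geq\kappa e^{-\gamma\delta t}$;
\item $\bar p(t)\leq e^{\Lambda/\min(t,1)}$;
\item $k(t,\cdot)\leq\Lambda(1+t^{-1/2})e^{-\kappa t}$, \ and \ $\norm{k}_{\cW(\tau,5)}\leq\Lambda_\tau$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $M'=-\int u\,dm$, the right side of \eqref{eq:sup} is at most $\Lambda M(t)$. This gives (i).

For (ii), put $\vartheta=\max(0,1-1/\gamma)<1$. We have $\int_t^\infty(p,u)\,dr\leq\Lambda\bar p(t)^\vartheta$. For $\gamma<1$ this follows from $pu=f^\gamma u^{1-\gamma}$ and (i). For $\gamma>1$ it follows from $pu=fp^\vartheta$ and Jensen's inequality. On the other hand, for $0<t<s\leq1$,
\[
\int_t^\infty(p,u)\,dr=(p(t),k(t))\geq(p(s),P_{s-t}k(t))\geq e^{-\Lambda/(s-t)}\,\bar p(s)M(t).
\]
Thus $F=\max(0,\log\bar p)$ satisfies $F(s)\leq\vartheta F(t)+\Lambda/(s-t)$. Fix $\lambda\in(\vartheta,1)$ and $t\leq1$, and iterate along the times $t(1+\lambda^j)/2$. We get
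\[
F(t)\leq\vartheta^nF(t/2)+\frac{2\Lambda}{t(1-\lambda)}\sum_{j\geq0}(\vartheta/\lambda)^j .
\]
Letting $n\to\infty$ proves (ii).

By (ii) and Jensen's inequality, $\int_{1/2}^1\int u\,dm\,dt\geq\kappa$, so $M(1)\leq1-\kappa$. Applying this to each $T_ne$ gives $M(t)\leq\Lambda e^{-\kappa t}$. Now (iii) follows from $k(t)\leq P_{t/2}k(t/2)$, \eqref{eq:kernel} and \eqref{eq:parab}.
\end{proof}

\begin{lem}\label{lem:compact}
Every sequence in $\cE$ has a subsequence that converges to some $e\in\cE$ in the following sense: $k_n\to k$ uniformly on $[\tau,\infty]\times S^1$ for each $\tau>0$, $p_n\to p$ in $L^1_{loc}$, and $u_n\to u$ boundedly almost everywhere.
\end{lem}
\begin{proof}
By Lemma \ref{lem:apriori}(ii) we may assume that $\mu_n\to\mu$ vaguely. Then \eqref{eq:vague} and Lemma \ref{lem:apriori}(i) give the convergence of $p_n$ and $u_n$ along a subsequence. By \eqref{eq:parab} and the uniform decay in Lemma \ref{lem:apriori}(iii), a further subsequence of $k_n$ converges as stated. Property (a) passes to the limit by dominated convergence. Property (b) does so because $\int\chi k_n\,d\mu_n\to\int\chi k\,d\mu$ for every $\chi\in C_c((0,\infty])$. Finally, $e^{-\Lambda t}\leq M(t)\leq1$ gives $M(0+)=1$.
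\end{proof}

By homogeneity it is enough to solve \eqref{eq:P} when $\int k_0\,dm=1$.

\begin{prop}\label{prop:exist}
Let $K_0\in\mathcal D$ and $\int k_0\,dm=1$. Then \eqref{eq:P} has a unique optimal control. It is the demand of an extremal $e\in\cE$ starting from $k_0$.
\end{prop}
\begin{proof}
Suppose first that $k_0\geq\varepsilon>0$. Set $\psi(s,y)=P_sk_0(y)$ for $s>0$ and $\psi(0,y)=\varepsilon$. This function is lower semicontinuous on the compact space $X=[0,\infty]\times S^1$. We minimize
\[
I(\mu)=\int\psi\,d\mu+\frac{\gamma}{1-\gamma}\int_0^\infty\!\!\int fp^{1-1/\gamma}\,dm\,dt
\]
over finite non-negative measures on $X$. It is finite at a unit mass on $\{s=\infty\}$. Also $I(\mu)\geq\varepsilon\mu(X)-\Lambda\mu(X)^\vartheta$, with $\vartheta<1$ as above. The first term is weakly$^*$ lower semicontinuous. So is the second, by \eqref{eq:vague}: use Fatou's lemma if $\gamma<1$, and use $|a^\vartheta-b^\vartheta|\leq|a-b|^\vartheta$ and $\bar p\leq\mu(X)$ if $\gamma>1$. Hence there is a minimizer $\mu$. It does not charge $\{s=0\}$, since mass there does not affect $p$.

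Compare $\mu$ with the measure obtained by adding a mass $h$ at a point $(s,y)$ with $s>0$, and let $h\downarrow0$. The second integrand of $I$ is convex and decreasing in $p$, with derivative $-u$. Monotone convergence therefore gives $\cG u(s,y)\leq\psi(s,y)$. For $s=\infty$ this says that $u$ is integrable, so $u$ is bounded by \eqref{eq:sup}. Thus $k=\psi-\cG u$ is continuous and non-negative on $(0,\infty)\times S^1$. Differentiating $I(\lambda\mu)$ at $\lambda=1$ gives
\[
\int\psi\,d\mu=\iint pu\,dm\,dt=\int\cG u\,d\mu,
\]
which is (b). By Lemma \ref{lem:budget}(ii), $u$ is optimal.

For general $k_0$, let $e_n\in\cE$ be the extremal just constructed for $(nk_0+1)/(n+1)$, and let $e$ be a limit given by Lemma \ref{lem:compact}. It starts from $k_0$. If $u'$ is admissible for $k_0$, then $J(\frac n{n+1}u')\leq J(u_n)$. The integrands of $J(u_n)$ are bounded above by $\Lambda f^\gamma$, so Fatou's lemma gives $J(u')\leq J(u)<\infty$. Since $V(K_0)>-\infty$, uniqueness follows from strict concavity.
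\end{proof}

\section{The optimum on the boundary of the positive cone}\label{sec:boundary}

\subsection{General strategy}
We need an upper bound for $p$, which so far is only the potential of a measure. We work instead with the locally bounded function
\[
z=p^{-\beta},\qquad\beta=\max\Big(\frac12,\frac{1-\gamma}{2\gamma}\Big).
\]
Comparing an extremal with its own time shift shows that $\partial_tz\in L^2$. Since $z$ is a subsolution of the backward equation, this makes $z$ H\"older continuous. A zero of $z$ then forces $p$ to blow up at a definite rate. For $\gamma\geq1/2$ this rate is too fast for the potential of a finite measure.

The comparison rests on the following estimate.

\begin{lem}\label{lem:stab}
For $e,\tilde e\in\cE$ and $\tau\in(0,1]$,
\[
\int_\tau^4\big(\norm{z-\tilde z}_2^2+\norm{u-\tilde u}_2^2\big)\,dt\leq\Lambda_\tau\int_{\tau/2}^\tau\norm{k-\tilde k}_2^2\,dt .
\]
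\end{lem}
\begin{proof}
Let $D(t)=\int_t^\infty(p-\tilde p,\tilde u-u)\,dr$. The integrand is pointwise non-negative. Four applications of Lemma \ref{lem:budget}(i) give
\begin{equation}\label{eq:mono}
D(t)\leq\big(p(t)-\tilde p(t),\,\tilde k(t)-k(t)\big).
\end{equation}
By \eqref{eq:kernel} and Lemma \ref{lem:apriori}(ii),
\[
\int_{\tau/2}^\tau\sup_xp(t,x)\,dt\leq\Lambda\bar p(\tau/2)\leq\Lambda_\tau,
\]
and likewise for $\tilde p$. So there is a set $U\subset(\tau/2,\tau)$ of measure at least $\tau/4$ such that $p,\tilde p\leq\Lambda_\tau$ on $U\times S^1$. There we have $|p-\tilde p|^2\leq\Lambda_\tau(p-\tilde p)(\tilde u-u)$. With $w(t)=\norm{k(t)-\tilde k(t)}_2$, inequality \eqref{eq:mono} yields
\[
D^2\leq\Lambda_\tau(-D')\,w^2\qquad\text{almost everywhere on }U .
\]
If $D(\tau)>0$, it follows that
\[
\frac1{D(\tau)}\geq\int_U\Big(\frac1D\Big)'dt\geq\frac1{\Lambda_\tau}\int_U\frac{dt}{w^2}\geq\frac{|U|^2}{\Lambda_\tau\int_Uw^2\,dt}.
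\]
In all cases $D(\tau)\leq\Lambda_\tau\int_{\tau/2}^\tau w^2\,dt$.

For $t\leq4$ we have $p,\tilde p\geq\kappa$, so $|u-\tilde u|^2\leq\Lambda(p-\tilde p)(\tilde u-u)$. Since $2\beta+2\geq1+1/\gamma$, the Cauchy--Schwarz inequality also gives
\[
|z-\tilde z|^2\leq\beta^2(p-\tilde p)\int_{\tilde p}^pr^{-2\beta-2}\,dr\leq\Lambda(p-\tilde p)\int_{\tilde p}^pr^{-1-1/\gamma}\,dr\leq\Lambda(p-\tilde p)(\tilde u-u).
\]
Hence the left side of the claim is at most $\Lambda D(\tau)$.
\end{proof}

\subsection{Continuity of the price}
The next lemma uses that space is one-dimensional. Write
\[
[v]=\sup\frac{|v(t,x)-v(s,y)|}{\big(|t-s|^{1/2}+d(x,y)\big)^{1/2}} .
\]

\begin{lem}\label{lem:holder}
Let $v\in L^\infty(\RR\times S^1)$. Suppose that $\cL v\geq-g$ in distributions, and that $g$ and $\partial_tv$ belong to $L^2(\RR\times S^1)$. Then $v$ has a continuous version, and
\[
[v]\leq\Lambda\big(\norm{v}_{L^\infty}+\norm{\partial_tv}_{L^2}+\norm{g}_{L^2}\big).
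\]
\end{lem}
\begin{proof}
Mollification in $t$ preserves the hypotheses and does not increase the norms. By the Arzel\`a--Ascoli theorem it suffices to treat mollified $v$ and $g$. We regard them as periodic functions of $x\in\RR$.

For each $t$, the distribution $Y=\sigma b_0^2\partial_xv(t,\cdot)$ satisfies $Y'\geq-b_0^2g(t,\cdot)$. So $Y$ has locally bounded variation, and for almost all $x<y\leq x+R$ with $R\leq1$,
\[
Y(x)\leq Y(y)+\Lambda R^{1/2}\norm{g(t)}_2 .
\]
Average over $y\in(x,x+R)$ against $b_0^{-2}dy$, and argue symmetrically on $(x-R,x)$. This gives
\[
\norm{\partial_xv(t)}_\infty\leq\frac\Lambda R\sup_x|v(t,x+R)-v(t,x)|+\Lambda R^{1/2}\norm{g(t)}_2 .
\]
For $R=1$ the first term vanishes. Thus the mollified function is bounded and Lipschitz in $(t,x)$, so $[v]<\infty$. Moreover,
\begin{equation}\label{eq:interp}
\norm{\partial_xv(t)}_\infty\leq\Lambda\big([v]R^{-1/2}+R^{1/2}\norm{g(t)}_2\big)\qquad\text{for all }R>0 .
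\end{equation}

Consider a box $U\times B$, where the intervals have lengths $|U|=r^2$ and $|B|=r\leq1$. Let $v_B(t)$ be the Lebesgue mean of $v(t,\cdot)$ over $B$. By the Cauchy--Schwarz inequality, the oscillation of $v_B$ on $U$ is at most $\Lambda r^{1/2}\norm{\partial_tv}_{L^2}$. Also $|v(t,x)-v_B(t)|\leq r\norm{\partial_xv(t)}_\infty$ on $B$. Apply \eqref{eq:interp} with $R=Nr$, where $N\geq1$, and average over $t\in U$. The mean oscillation of $v$ on the box is then at most
\[
\Lambda r^{1/2}\big(N^{-1/2}[v]+N^{1/2}\norm{g}_{L^2}+\norm{\partial_tv}_{L^2}+\norm{v}_{L^\infty}\big).
\]
Because of the last term, this bound also holds for $r>1$. Campanato's criterion in the parabolic metric \cite{DaPrato} says that if the mean oscillation is at most $ar^{1/2}$ on all such boxes, then $[v]\leq\Lambda a$. Choosing $N$ large, we absorb the term containing $[v]$.
\end{proof}

\begin{prop}\label{prop:z}
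For every $e\in\cE$, the function $z$ is continuous on $(0,\infty)\times S^1$. On $[\tau,3]\times S^1$, both $[z]$ and $\norm{\partial_tz}_{L^2}$ are at most $\Lambda_\tau$.
\end{prop}
\begin{proof}
Apply Lemma \ref{lem:stab} with $\tilde e=T_he$ and $h\leq1$. By Lemma \ref{lem:apriori}, we have $|M(h)-1|\leq\Lambda h$, $\norm{k}_{\cW(\tau/2,5)}\leq\Lambda_\tau$, and $z\leq\Lambda$ for $t\leq5$. From \eqref{eq:shift} we get
\[
\norm{z(\cdot+h)-z}_{L^2((\tau,4)\times S^1)}\leq\Lambda_\tau h .
\]
Hence $\norm{\partial_tz}_{L^2((\tau,4)\times S^1)}\leq\Lambda_\tau$ for every $\tau$.

By Jensen's inequality,
\begin{equation}\label{eq:sub}
z(t)\leq\big(P_hp(t+h)\big)^{-\beta}\leq P_hz(t+h).
\end{equation}
Testing against a smooth non-negative function and letting $h\to0$ gives $\partial_tz+\cL z\geq0$. Take a smooth $\chi(t)\geq0$ supported in $(\tau/2,4)$ and equal to $1$ near $[\tau,3]$. Lemma \ref{lem:holder}, applied with $v=\chi z$ and $g=\chi\partial_tz$, gives a continuous version $\hat z$ of $z$ near $[\tau,3]\times S^1$ with the required bound.

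Since $z$ is upper semicontinuous, $z\geq\hat z$ everywhere. Letting $h\to0$ in \eqref{eq:sub}, through values for which $z(t+h)=\hat z(t+h)$ almost everywhere, gives $z\leq\hat z$. Continuity at later times follows by applying $T_h$.
\end{proof}

\subsection{Bounds on consumption}

\begin{thm}\label{thm:cons}
Let $K_0\in\mathcal D$, and let $(K,C)$ be the optimal pair of \eqref{eq:P}. Then $C$, $\partial_tK$ and $\partial_\theta^2K$ are continuous on $(0,\infty)\times S^1$. Moreover, the following hold with constants independent of $K_0$.
\begin{enumerate}[(i)]
\item $C(t,\theta)\leq\Lambda\ang{K(t),b_0}$ for all $t>0$ and $\theta\in S^1$.
\item If $\gamma\geq1/2$, then for every $\tau>0$ we have $C(t,\theta)\geq\kappa_\tau\ang{K(t),b_0}$ for all $t\geq\tau$ and $\theta\in S^1$.
\item If $\gamma<1/2$, the set $\Sigma=\{t>0:\min_\theta C(t,\theta)=0\}$ is closed in $(0,\infty)$ and has Hausdorff dimension at most $\frac{1-2\gamma}{2-2\gamma}$.
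\end{enumerate}
\end{thm}
\begin{proof}
By Proposition \ref{prop:exist} it suffices to study an arbitrary $e\in\cE$. The demand $u=fz^{1/(\beta\gamma)}$ is continuous by Proposition \ref{prop:z}, and (i) is Lemma \ref{lem:apriori}(i).

Put $\alpha=1/(2\beta)\in(0,1]$ and fix $(t,x)\in[\tau,2]\times S^1$. For $0<r\leq1$ let
\[
\Phi(r)=P_{r^2}p(t+r^2)(x)=\int_{\{s>t+r^2\}}G_{s-t}(x,y)\,\mu(ds,dy).
\]
By \eqref{eq:sub}, Proposition \ref{prop:z} and the last bound in \eqref{eq:kernel},
\[
\Phi(r)^{-\beta}\leq P_{r^2}z(t+r^2)(x)\leq z(t,x)+\Lambda_\tau r^{1/2}.
\]
Multiply $\Phi(r)$ by $r^{\alpha-1}$ and integrate. The upper bound on $G$ and Tonelli's theorem give
\begin{equation}\label{eq:key}
\int_0^1\frac{r^{\alpha-1}\,dr}{\big(z(t,x)+\Lambda_\tau r^{1/2}\big)^{2\alpha}}\leq\Lambda\int_{\{s>t\}}\Big(1+(s-t)^{-\frac{1-\alpha}2}\Big)\,\mu(ds,dy).
\end{equation}

\emph{The case $\gamma\geq1/2$.} Here $\alpha=1$, and the right side of \eqref{eq:key} is at most $\Lambda\bar p(\tau)\leq\Lambda_\tau$. The left side is at least $\kappa_\tau\log(1+z(t,x)^{-2})$. Therefore $z\geq\kappa_\tau$ and $u\geq\kappa_\tau$ on $[\tau,2]\times S^1$. For any $t>\tau$, apply this to $T_{t-\tau}e$ at time $\tau$. We obtain $u(t,\cdot)\geq\kappa_\tau M(t-\tau)\geq\kappa_\tau M(t)$, which is (ii).

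\emph{The case $\gamma<1/2$.} Here $(1-\alpha)/2=d_\gamma:=\frac{1-2\gamma}{2-2\gamma}$. The set $\Sigma$ is closed by continuity. The left side of \eqref{eq:key} is infinite when $z(t,x)=0$, so the right side is infinite for every $t\in\Sigma\cap[\tau,2]$. Suppose this compact set had dimension greater than $d_\gamma$. By Frostman's lemma it would carry a probability measure $\nu$ with $\nu(U)\leq c|U|^{d'}$ for all intervals $U$, for some $c$ and some $d'>d_\gamma$. Then $\int|s-t|^{-d_\gamma}\nu(dt)$ would be bounded in $s$, and the right side of \eqref{eq:key} would be $\nu$-integrable. This is a contradiction. Countably many shifts and choices of $\tau$ give (iii).

\emph{Regularity of capital.} In $u=fz^{1/(\beta\gamma)}$, the exponent exceeds $1$ if $\gamma<1/2$, and $z$ is bounded away from zero on $[\tau,2]\times S^1$ if $\gamma\geq1/2$. In both cases $\norm{\partial_tu}_{L^2((\tau,2)\times S^1)}\leq\Lambda_\tau$ for every $\tau$. Applying \eqref{eq:parab} to $\partial_tk$ gives
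\begin{equation}\label{eq:kt}
\norm{\partial_tk}_{\cW(\tau,2)}\leq\Lambda_\tau .
\end{equation}
So $\partial_tk$ is continuous, and so is $\cL k=\partial_tk+u$. By shifting, this holds for all $t>0$. Since $b_0\in C^2$, the derivatives $\partial_tK$ and $\partial_\theta^2K$ are continuous.
\end{proof}

\begin{rem}
The optimal control is continuous for $t>0$ and bounded on bounded time intervals. For continuous $K_0\in\mathcal D$ it is therefore also optimal when \eqref{eq:P} is posed in $C(S^1)$, the second setting of \cite{Ricci}.
\end{rem}

\subsection{The zeros of capital}
Let $Z(t)=\{\theta\in S^1:K(t,\theta)=0\}$. The discounted marginal utility of a unit of the good is
\[
Q(t,\theta):=e^{-\rho t}\eta(\theta)^{q-1}C(t,\theta)^{-\gamma}=e^{-\lambda_0t}b_0(\theta)\,p(t,\theta).
\]

\begin{thm}\label{thm:zeros}
Let $K_0\in\mathcal D$, and let $(K,C)$ be the optimal pair of \eqref{eq:P}. If $\gamma\geq1/2$, the following hold.
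\begin{enumerate}[(i)]
\item For every $\tau>0$ there is $\ell_\tau\in(0,1/2)$, independent of $K_0$, such that for $t\geq\tau$ distinct points of $Z(t)$ are at distance at least $\ell_\tau$. In particular, $Z(t)$ has at most $N_\tau=1/\ell_\tau$ points.
\item If $t_0>0$ and $\theta_0\in Z(t_0)$, then
\[
\eta(\theta_0)C(t_0,\theta_0)=\sigma\,\partial_\theta^2K(t_0,\theta_0)>0 .
\]
Near $(t_0,\theta_0)$, the set $\{K=0\}$ is contained in a graph $\theta=\xi(t)$ with $\xi\in W^{1,4}$.
\item There are $a\geq0$ and weights $w(s,y)\geq0$, with $s\mapsto\sum_{y\in Z(s)}w(s,y)$ in $L^2_{loc}(0,\infty)$, such that
\begin{equation}\label{eq:repr}
Q(t,\theta)=a\,e^{-\lambda_0t}b_0(\theta)+\int_t^\infty\sum_{y\in Z(s)}w(s,y)\,\Gamma_{s-t}(\theta,y)\,ds\qquad(t>0).
\end{equation}
For almost every $t$, the function $\partial_\theta Q(t,\cdot)$ is continuous off $Z(t)$ and jumps by $-w(t,y)/\sigma$ at each $y\in Z(t)$. If the explicit rule is not admissible for $K_0$, some jump is non-zero for a set of times of positive measure.
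\end{enumerate}
If $\gamma<1/2$, then for every $t_0\in(0,\infty)\setminus\Sigma$ the set $Z(t_0)$ is finite and (ii) holds.
\end{thm}
\begin{proof}
At a zero with $t>0$, the non-negative $C^1$ function $k$ has a minimum, so $\partial_tk=\partial_xk=0$ there.

For (i), after a shift we may assume that $t=\tau\leq1$. Let $k(\tau,x_0)=0$. By \eqref{eq:kt}, $\partial_tk(\tau,\cdot)$ is bounded in $H^1(S^1)$, and it vanishes at $x_0$. By Theorem \ref{thm:cons}(ii),
\[
\cL k(\tau,x)=u(\tau,x)+\partial_tk(\tau,x)\geq\kappa_\tau-\Lambda_\tau\,d(x,x_0)^{1/2}>0\qquad\text{for }d(x,x_0)<\ell_\tau,
\]
with a suitable $\ell_\tau$. On this arc $b_0^2\partial_xk(\tau,\cdot)$ is strictly increasing and vanishes at $x_0$. So $x_0$ is the only zero of $k(\tau,\cdot)$ on the arc.

The identity in (ii) is \eqref{eq:state} at a point where $K=\partial_tK=0$. By continuity, $\partial_x^2k\geq c>0$ on a box $U\times B$ around $(t_0,\theta_0)$. After shrinking $U$, the function $\partial_xk(t,\cdot)$ has exactly one zero $\xi(t)$ in $B$ for each $t\in U$. Every zero of $k$ in the box lies on the graph of $\xi$. For $s<t$ in $U$,
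\[
c\,|\xi(t)-\xi(s)|\leq\norm{\partial_xk(t)-\partial_xk(s)}_\infty\leq\int_s^t\norm{\partial_x\partial_tk(r)}_\infty\,dr .
\]
We have $\norm{\partial_x\partial_tk}_\infty^4\leq\Lambda\norm{\partial_tk}_{H^1}^2\norm{\partial_tk}_{H^2}^2$, which is locally integrable in time by \eqref{eq:kt}. Hence $\xi\in W^{1,4}$. This argument only uses $C(t_0,\theta_0)>0$. It shows that such a zero is isolated in $Z(t_0)$, so it also proves the statement for $\gamma<1/2$.

For (iii), the price $p=z^{-2}$ is continuous and $\partial_tp\in L^2_{loc}$. Thus $\bar p\in H^1_{loc}(0,\infty)$, and the time marginal of $\mu$ on $(0,\infty)$ is $-\bar p\,'(s)\,ds$. Disintegrate $\mu=\mu_s(dy)\,ds$ there. By (b), for almost every $s$ the measure $\mu_s$ is carried by the finite set $Z(s)$. Then \eqref{eq:price} becomes \eqref{eq:repr}, with
\[
a=\mu(\{\infty\}\times S^1),\qquad w(s,y)=e^{-\lambda_0s}\mu_s(\{y\})/b_0(y).
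\]
For almost every $t$ we therefore have, in distributions on $S^1$,
\[
\sigma\partial_\theta^2Q=-\partial_tQ-AQ-\sum_{y\in Z(t)}w(t,y)\,\mathrm{Dirac}_y,
\]
where $\partial_tQ(t,\cdot)\in L^2$. This gives the jumps.

Suppose finally that $w(t,\cdot)=0$ for almost every $t$. Then $p\equiv a$ and $u=a^{-1/\gamma}f$. Since $M(\infty)=0$, we get $\delta M=\int u\,dm$, that is, $u=\delta\varphi M/\int\varphi\,dm$. So the optimal control is the explicit rule, which is therefore admissible.
\end{proof}

\begin{rem}
The simulations in \cite{Ricci} use $\gamma=1/2$ and an initial capital that vanishes on an arc. Theorems \ref{thm:cons} and \ref{thm:zeros} apply to such data. At every positive time all locations consume, and all but finitely many hold capital.
\end{rem}

\section{Long-run behaviour in the positive cone}\label{sec:long}
For $K_0\in\mathcal D$ with optimal path $K$, put $S_tK_0=K(t)/\ang{K(t),b_0}$. The fractal (upper box-counting) dimension of a compact set is $\limsup_{r\to0}\log N(r)/\log(1/r)$, where $N(r)$ is the least number of sets of diameter at most $r$ that cover it.

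\begin{thm}\label{thm:attr}
For every $\gamma\in(0,\infty)\setminus\{1\}$ and $\delta>0$ there is a non-empty set $\fA\subset\mathcal D$, compact in $C(S^1)$, such that:
\begin{enumerate}[(i)]
\item $S_t\fA=\fA$ for all $t\geq0$;
\item $\displaystyle\sup_{K_0\in\mathcal D}\ \inf_{v\in\fA}\norm{S_tK_0-v}_\infty\to0$ as $t\to\infty$;
\item $\fA$ has finite fractal dimension in $C(S^1)$.
\end{enumerate}
\end{thm}
\begin{proof}
Identify extremals with the same $k$, and give $\cE$ the topology of locally uniform convergence of $k$. By Lemma \ref{lem:compact} it is a compact metrizable space, and each $T_h$ is continuous. The compact sets $T_h\cE$ decrease in $h$. Their intersection $\cE_\infty$ is therefore non-empty and compact, it satisfies $T_h\cE_\infty=\cE_\infty$, and each of its neighbourhoods contains $T_h\cE$ for large $h$.

The map $\Psi(e)=b_0k(1)/M(1)$ is continuous from $\cE$ to $C(S^1)$. Set $\fA=\Psi(\cE_\infty)$. If $e$ is the optimal extremal for $K_0$, then $S_tK_0=\Psi(T_{t-1}e)$ for $t>1$, which gives (ii). For $e\in\cE_\infty$, Lemma \ref{lem:budget}(ii) shows that $\Psi(e)\in\mathcal D$ and that $T_1e$ is its optimal extremal. Hence $S_t\Psi(e)=\Psi(T_te)$, which gives (i).

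For (iii), consider on $\cE_\infty$ the pseudo-metric
\[
\Delta(e,\tilde e)=\norm{k-\tilde k}_{L^2((0,1)\times S^1)}.
\]
It is bounded, by Lemma \ref{lem:apriori} and the inclusion $\cE_\infty\subset T_1\cE$. Lemma \ref{lem:stab} with $\tau=1/2$ bounds $u-\tilde u$ by $\Lambda\Delta(e,\tilde e)$ in $L^2((1/2,2)\times S^1)$. Duhamel's formula, averaged over starting times in $(1/2,1)$, gives the same bound for $k-\tilde k$. By \eqref{eq:parab},
\[
\norm{k-\tilde k}_{\cW(1,2)}\leq\Lambda\Delta(e,\tilde e).
\]
In particular $|M(1)-\tilde M(1)|\leq\Lambda\Delta(e,\tilde e)$. Recall that $M(1),\tilde M(1)\geq\kappa$ and that $k,\tilde k$ are bounded in $\cW(1,2)$. It follows that $\norm{\Psi(e)-\Psi(\tilde e)}_\infty\leq\Lambda\Delta(e,\tilde e)$, and that the capitals of $T_1e$ and $T_1\tilde e$ differ by at most $\Lambda\Delta(e,\tilde e)$ in $\cW(0,1)$.

The ball of radius $\Lambda$ in $\cW(0,1)$ is covered by a finite number $N_0$ of sets of $L^2$-diameter $1/2$. By scaling, $T_1$ maps any subset of $\cE_\infty$ of $\Delta$-diameter at most $r$ into a union of $N_0$ subsets of $\Delta$-diameter at most $r/2$. Since $T_1\cE_\infty=\cE_\infty$, the set $\cE_\infty$ is covered by $N_0^n$ sets of $\Delta$-diameter at most $\Lambda2^{-n}$, for every $n$. Applying $\Psi$ shows that $\fA$ has fractal dimension at most $\log_2N_0$.
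\end{proof}

\section{Examples}\label{sec:examples}
In the next two propositions $A$ and $\eta$ are constant. Then $b_0=1$, $\lambda_0=A$, $\cL=\sigma\partial_x^2$, and $\varphi$ is constant. Put $\omega_0=\sqrt{\delta/\sigma}$.

We first solve \eqref{eq:P} in a case where the explicit rule fails.

\begin{prop}\label{prop:example}
Let $n\geq1$ be an integer with $2\pi n<\omega_0<4\pi n$, and let $\ell=1/(2n)$. There are $\omega,\nu>0$ such that
\[
\omega^2+\nu^2/\gamma=\omega_0^2,\qquad\int_0^\ell\cos(\omega x)\cosh(\nu x)^{-1/\gamma}\,dx=0 .
\]
Define $2\ell$-periodic functions by setting, for $|\theta|\leq\ell$,
\[
h(\theta)=\cosh(\nu\theta)^{-1/\gamma},\qquad K_0(\theta)=\frac1{\sigma\omega}\int_{|\theta|}^\ell\sin\big(\omega(x-|\theta|)\big)\,h(x)\,dx .
\]
Then $K_0\in\mathcal D$ has exactly $n$ zeros, and the explicit rule is not admissible for $K_0$. The optimal pair is
\[
K=e^{g_*t}K_0,\qquad C=\eta^{-1}e^{g_*t}h,\qquad g_*=\frac{A-\rho+\sigma\nu^2}{\gamma}.
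\]
\end{prop}
\begin{proof}
Take $\nu=\sqrt{\gamma(\omega_0^2-\omega^2)}$. The integral is positive at $\omega=0$. At $\omega=\omega_0$ it equals $\sin(\omega_0\ell)/\omega_0<0$. So it has a root in $(0,\omega_0)$.

On $(0,\ell)$ we have $\sigma(K_0''+\omega^2K_0)=h$ and $K_0(\ell)=K_0'(\ell)=0$. The choice of $\omega$ gives $K_0'(0+)=0$, so $K_0\in C^2(S^1)$. For $0\leq\theta<\ell$, integration by parts gives
\[
\sigma\omega^2K_0(\theta)=\big(1-\cos\omega(\ell-\theta)\big)h(\ell)-\int_\theta^\ell\big(1-\cos\omega(x-\theta)\big)h'(x)\,dx>0,
\]
because $h'<0$ on $(0,\ell)$. Hence $K_0\geq0$, and its zeros are the $n$ odd multiples of $\ell$.

Let $\mu$ be the product of $2\sigma\nu\sinh(\nu\ell)e^{-\sigma\nu^2s}\,ds$ and the counting measure on these zeros. The function $p=e^{-\sigma\nu^2t}h^{-\gamma}$ solves $-\partial_tp-\sigma\partial_x^2p=\mu$ and tends uniformly to zero, so it is the price of $\mu$. The demand is $u=\varphi e^{-\sigma\omega^2t}h$. With $k=\varphi e^{-\sigma\omega^2t}K_0$ we obtain an extremal, which is optimal by Lemma \ref{lem:budget}(ii). Dividing by $\varphi$ and using $A-\sigma\omega^2=g_*$ gives the stated pair.

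If the explicit rule were admissible, it would be optimal. It is constant in $\theta$ and $h$ is not, so this would contradict uniqueness.
\end{proof}

The growth rate $g_*$ exceeds the rate $(A-\rho)/\gamma$ of the explicit rule. The example also shows that $N_\tau$ in Theorem \ref{thm:zeros} must grow at least like $\sigma^{-1/2}$ as $\sigma\to0$. The next result gives a lower bound of the same order for the dimension of $\fA$.

\begin{prop}\label{prop:lower}
If $2\pi n<\omega_0<2\pi(n+1)$ for an integer $n\geq1$, then $\fA$ has Hausdorff dimension at least $2n$.
\end{prop}
\begin{proof}
Let $\Pi_+$ and $\Pi_-$ be the projections on the Fourier modes $1\leq|j|\leq n$ and $|j|>n$. Put $\Pi_0=\mathrm{Id}-\Pi_-$ and $R_t=e^{t(\cL+\delta)}$. For $t\geq0$, the operators $R_t\Pi_-$ and $R_{-t}\Pi_0$ have norm at most $\Lambda e^{-\kappa t}$ on $L^\infty$. Let
\[
B=\{h\in L^\infty:\Pi_-h=h,\ \norm{h}_\infty\leq\varepsilon\},
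\]
with $\varepsilon\in(0,1/4]$ so small that $\norm{R_th}_\infty\leq1$ for all $h\in B$ and $t\geq0$.

For $a=\Pi_+a$ with $\norm{a}_\infty\leq1/4$ and $h\in B$, let $e\in\cE$ be the optimal extremal for $k_0=1+a+h\geq1/2$. Since $u\leq\Lambda$, we have $k\geq1/4$ up to a fixed time $t_0>0$. So $\mu$ does not charge $(0,t_0]\times S^1$. Formula \eqref{eq:price} then defines $p$ for $t\leq0$ as well, and $p(t)=P_{s-t}p(s)$ for $t<s\leq t_0$.

The map $(a,h)\mapsto p(0)$ is sequentially continuous from the weak$^*$ topology to $C(S^1)$. Indeed, along a weak$^*$ convergent sequence, any limit extremal from Lemma \ref{lem:compact} starts from the limit datum and has a finite measure $\mu$. By Lemma \ref{lem:budget}(ii) and uniqueness it is the optimal one. Convergence of the prices in $L^1((t_0/2,t_0)\times S^1)$ then gives uniform convergence at $t=0$.

For $a=0$, the optimal extremal has $k=e^{-\delta t}(1+R_th)$ and constant price $(\varphi/\delta)^\gamma$, with $\mu$ carried by $\{s=\infty\}$. Since $B$ is weak$^*$ sequentially compact, the function
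\[
g(t)=\varphi\,\big(P_{-t}p(0)\big)^{-1/\gamma}-\delta\qquad(t\leq0)
\]
tends to zero in the supremum norm as $a\to0$, uniformly in $t\leq0$ and $h\in B$. For $t\leq0$ define
\[
v(t)=R_ta+\int_t^0R_{t-r}\Pi_0g(r)\,dr-\int_{-\infty}^tR_{t-r}\Pi_-g(r)\,dr .
\]
This is a mild solution of $v'=(\cL+\delta)v-g$. It tends to zero in the same uniform sense, and $v(0)=a+\Pi_-v(0)$.

For small $a$, the map $h\mapsto\Pi_-v(0)$ sends $B\cap C(S^1)$ into itself. By the weak$^*$ continuity above, it is continuous and has relatively compact image in $C(S^1)$. Schauder's theorem gives a fixed point $h$. For this $h$, the function $k(t)=e^{-\delta t}(1+v(t))$ is positive for $t\leq0$, solves $\partial_tk=\cL k-fp^{-1/\gamma}$, and equals $1+a+h$ at $t=0$. It therefore prolongs $e$ to all negative times, and each normalized shift of the prolongation lies in $\cE_\infty$. Hence $1+a+h\in\fA$. So $\Pi_+\fA$ contains a ball of a $2n$-dimensional space. Since $\Pi_+$ is Lipschitz, the claim follows.
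\end{proof}

\begin{rem}
Theorem \ref{thm:cons}(ii) fails on the flat two-dimensional torus, for every $\gamma\neq1$. Take $\sigma=q=1$. Let $K_0\in C^2$ be positive away from $0$ and equal to $|x|^2(\log(1/|x|))^{-1/\gamma}$ near $0$. For large $\omega$, the function $h=\nabla^2K_0+\omega^2K_0$, where $\nabla^2$ is the Laplacian, is positive away from $0$. At $0$ it is asymptotic to $4(\log(1/|x|))^{-1/\gamma}$. Let $H$ be the Green function of $1-\nabla^2$ with pole at $0$. Then $\eta=\varphi=hH^{1/\gamma}$ extends to a continuous, strictly positive function. Choose a small constant $A>0$ and $\rho>0$ such that $\delta=\omega^2+1/\gamma$. The functions $k=e^{-\omega^2t}K_0$, $u=e^{-\omega^2t}h$ and $p=e^{-t}H$ form an extremal. It is optimal, since the proof of Lemma \ref{lem:budget}(ii) does not depend on the dimension. Its consumption vanishes at $x=0$ at all times.
\end{rem}

\section{Conclusions}\label{sec:concl}
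The explicit rule can leave the positive cone, and in that case the true optimum reaches its boundary. For $\gamma\geq1/2$, $\gamma\neq1$, and non-zero initial data with finite value, we have shown how it does so. At each positive time capital vanishes at finitely many points, which are supplied by diffusion. After any fixed positive time, every location consumes at least a fixed multiple of aggregate capital. For all $\gamma\neq1$, the normalized long-run dynamics lies in a compact set of finite dimension.

Two questions remain open. First, we do not know whether consumption can vanish on the circle when $\gamma<1/2$. The value $1/2$ is where estimate \eqref{eq:key} stops excluding this, and we do not claim that it is sharp. Second, our upper bounds on the number of zeros and on the dimension of $\fA$ are not quantified in $\sigma$. Section \ref{sec:examples} gives lower bounds of order $\sigma^{-1/2}$. Matching them would seem to require versions of Lemmas \ref{lem:apriori} and \ref{lem:stab} localized to arcs of length $\sqrt\sigma$.

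\end{document}
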